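# A short proof of linear and quadratic bounds for the Graphical Traveling Salesman Problem with release dates on paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Graphical Traveling Salesman Problem with release dates (GTSP-rd), one vehicle of unlimited capacity serves $n$ customers by closed walks from a depot, and no item may leave the depot before its release date. For paths, Clementino and de Freitas minimize the completion time in $O(n)$ when the depot is an extremity and in $O(n^2)$ in general. They minimize the distance under a deadline with an extra factor $\log\log n$. We derive all four bounds, without that factor, from one exchange argument and one rule for deleting entries from a list. The proof is self-contained. Edge lengths are non-negative, and additions and comparisons have unit cost.

**Keywords:** dynamic programming, paths, release dates, Traveling Salesman Problem

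## 1 Introduction

The Traveling Salesman Problem asks for a shortest tour through a set of cities. In its graphical version [3], the tour runs in a given graph and may repeat vertices and edges. Release dates model goods that reach the depot over time. The salesman may then make several routes, and has to weigh leaving early against carrying more.

We consider this problem, the GTSP-rd, on paths. GTSP-rd (time) minimizes the moment of the last return to the depot. GTSP-rd (distance) minimizes the distance traveled, subject to a deadline on that return.

Archetti, Feillet and Speranza [1] solved both versions in $O(n^3)$ by dynamic programming. Reyes, Erera and Savelsbergh [7] obtained $O(n^2)$ for a depot at an extremity. Clementino and de Freitas [2] accelerated these recurrences, with a different method for each objective. For time, they prove that the optimal values are monotone, split the recurrence at a moving threshold and keep one part in a minimum queue. For distance, they maintain pairs of Thorup heaps, which cost a factor $\log\log n$. Both methods rest on structural results quoted from [1, 7].

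Here a single four-line procedure handles both objectives. For non-negative edge lengths and unit-cost additions and comparisons, it gives $O(n)$ when the depot is an extremity and $O(n^2)$ in general. This implies the bounds of Theorems 10, 11, 14 and 15 of [2]. The proof needs no monotonicity of optimal values, no threshold, no heap and no ordering by release date, and it uses no earlier result.

Section 2 states the problem. Section 3 reviews earlier work and proves our two lemmas. Section 4 applies them to a depot at an extremity, and Section 5 to an arbitrary depot. Section 6 concludes.

## 2 The Graphical Traveling Salesman Problem with release dates

An instance is a connected graph on $\{0\}\cup N$, where $0$ is the *depot* and $N$ is a set of $n\ge1$ *customers*. Each edge has a non-negative length, which is also its travel time. Each customer $v$ has a release date $r_v\ge0$.

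A *route* is a closed walk from the depot that delivers to some of the customers it visits. A *feasible solution* is a sequence of routes with non-negative dispatch times such that:

- each customer $v$ is delivered by exactly one route, dispatched no earlier than $r_v$;
- each route is dispatched no earlier than the return of the previous one.

The *completion time* of a solution is the return time of its last route, and its *distance* is the total length of its routes. **GTSP-rd (time)** minimizes the completion time. **GTSP-rd (distance)** minimizes the distance among solutions that complete by a given deadline $D$, or reports that there is none.

Additions and comparisons have unit cost. Our algorithms output each route as an interval of customers and a dispatch time.

## 3 GTSP-rd on paths

From now on the graph is a path. Table 1 compares the bounds.

**Table 1.** Running times for the GTSP-rd on paths.

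| Source | Depot | Time | Distance |
|---|---|---|---|
| Archetti et al. [1] | anywhere | $O(n^3)$ | $O(n^3)$ |
| Reyes et al. [7] | extremity | $O(n^2)$ | $O(n^2)$ |
| Clementino and de Freitas [2] | extremity | $O(n)$ | $O(n\log\log n)$ |
| | anywhere | $O(n^2)$ | $O(n^2\log\log n)$ |
| This paper | extremity | $O(n)$ | $O(n)$ |
| | anywhere | $O(n^2)$ | $O(n^2)$ |

Up to notation and preprocessing, the recurrences below are those of [1, 2, 7]. Lemma 2 is a form of the dominance and non-interlacing properties of [1, 7]. Keeping one data structure for each row and each column in Section 5 follows [2]. Pruning a list of candidates at both ends is a classical technique, used for example by Hirschberg and Larmore [5] and, in routing, by Vidal [8].

The extremity case is also a scheduling problem on one batch machine of unbounded capacity. Poon and Zhang [6] minimize the makespan of that problem in $O(n\log n)$, and Wagelmans and Gerodimos [9] speed up related batching recurrences by discarding candidates. García and Tejel [4] study routing on a half-line with release times and service deadlines. We claim no priority for the linear bounds on a half-line. Our contribution is the short common proof, and in particular the observation that both objectives satisfy the same deletion condition, (B) in Lemma 3.

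### 3.1 Delivering on the last visit

The depot divides the customers into two *sides*, one of which may be empty. Number the customers of a side $1,\dots,m$, from the extremity toward the depot. Let $p_i$ be twice the distance from the depot to $i$, and let $\rho_i=\max\{r_1,\dots,r_i\}$. These numbers can be computed in $O(m)$, and they satisfy

$$p_1\ge\dots\ge p_m,\qquad \rho_1\le\dots\le\rho_m. \tag{1}$$

**Definition 1.** For $h\le i$ on one side, the *trip* $[h,i]$ goes straight to $h$ and back, and delivers to $h,\dots,i$. It has length $p_h$ and *ready time* $\rho_i$. A *plan* is a sequence of trips that, on each side, serves consecutive intervals in order from far to near. A *schedule* is a plan with dispatch times such that no trip leaves before its ready time or before the previous trip returns.

A schedule serving all customers is a feasible solution. The next lemma shows that, for either objective, no other solutions are needed.

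**Lemma 2.** *For every feasible solution there is a schedule serving all customers with no greater completion time and no greater distance.*

*Proof.* Cut the routes at any intermediate visits to the depot, so that each stays on one side. No item leaves earlier as a result.

Reassign each customer to the last route that visits it. If $h\le i$ are on the same side, every route that visits $h$ also visits $i$. So the new route of $i$ comes no earlier than the new route of $h$, and the routes therefore serve consecutive intervals from far to near. It also comes no earlier than the old route of any $h\le i$, so it leaves no earlier than $\rho_i$.

Discard the routes that now deliver nothing. A route that delivers to $h,\dots,i$ has length at least $p_h$, so we may replace it by the trip $[h,i]$ with the same dispatch time. ∎

### 3.2 One deletion rule

Each of our recurrences asks for $\min_{1\le h\le i}f_h(i)$, successively for $i=1,\dots,m$. Here $f_h(i)$ is the cost of candidate $h$ at step $i$, and it has a lower bound $a_h$, called the *key* of $h$. We delete a candidate when we find that its cost has reached the key of a later candidate. Algorithm 1 applies this rule at the two ends of a doubly linked list $Q$, which is initially empty.

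**Algorithm 1.** $\mathrm{Step}(i)$

1. While $Q$ is non-empty and $a_i\le a_{\mathrm{last}(Q)}$, delete the last entry.
2. Append $i$ to $Q$.
3. While $|Q|\ge2$ and $a_{\mathrm{second}(Q)}\le f_{\mathrm{first}(Q)}(i)$, delete the first entry.
4. Return $\mathrm{first}(Q)$.

Note that $\mathrm{Step}(i)$ evaluates $a_h$ and $f_h(i)$ only for $h\le i$. Later keys may therefore depend on its result.

**Lemma 3.** *Suppose that the values $a_h,f_h(i)\in\mathbb R\cup\{\infty\}$, for $1\le h\le i\le m$, satisfy:*

- **(A)** $a_h\le f_h(h)\le f_h(h+1)\le\dots\le f_h(m)$;
- **(B)** *if $h<g\le i$ and $a_g\le f_h(i)$, then $f_g(i)\le f_h(i)$.*

*Run $\mathrm{Step}(1),\dots,\mathrm{Step}(m)$ in order. Then $\mathrm{Step}(i)$ returns an index $h\le i$ minimizing $f_h(i)$, and the $m$ steps use $O(m)$ operations and evaluations in total.*

*Proof.* Suppose that $\mathrm{Step}(t)$ deletes $h$. Then $a_g\le f_h(t)$ for some $g$ with $h<g\le t$: in line 1 take $g=t$ and use (A), and in line 3 take the second entry. For every $i\ge t$, (A) gives $a_g\le f_h(i)$, so (B) gives $f_g(i)\le f_h(i)$. Hence the largest index minimizing $f_h(i)$ is still in $Q$ at the end of $\mathrm{Step}(i)$.

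By line 1, the keys increase along $Q$. When line 3 stops, every entry $g$ other than the first thus satisfies

$$f_g(i)\ge a_g\ge a_{\mathrm{second}(Q)}>f_{\mathrm{first}(Q)}(i).$$

So the first entry is a minimizer. The total work is $O(m)$, because each index is appended once and deleted at most once. ∎

## 4 Special case: depot at an extremity

In this section there is a single side, with $m=n$.

### 4.1 GTSP-rd (time) in $O(n)$

Let $c(i)$ be the least completion time of a schedule serving exactly $1,\dots,i$, with $c(0)=0$. For $i\ge1$, such a schedule consists of a schedule for $1,\dots,h-1$ followed by a trip $[h,i]$. It is best to finish the first part as early as possible and dispatch the trip at $\max\{c(h-1),\rho_i\}$. Thus

$$c(i)=\min_{1\le h\le i}\bigl(\max\{c(h-1),\rho_i\}+p_h\bigr). \tag{2}$$

**Theorem 4.** *On a path with the depot at an extremity, GTSP-rd (time) can be solved in $O(n)$.*

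*Proof.* By Lemma 2, the optimum is $c(n)$. Equation (2) reads $c(i)=\min_{h\le i}f_h(i)$, where

$$a_h=c(h-1)+p_h,\qquad f_h(i)=\max\{a_h,\ \rho_i+p_h\}.$$

Condition (A) holds because $\rho_i$ is non-decreasing. For (B), the first term of $f_g(i)$ is at most $f_h(i)$ by hypothesis, and the second satisfies $\rho_i+p_g\le\rho_i+p_h\le f_h(i)$.

$\mathrm{Step}(i)$ needs only $c(0),\dots,c(i-1)$, so Lemma 3 yields all values in $O(n)$. Following the minimizers back from $n$ gives the trips. ∎

### 4.2 GTSP-rd (distance) in $O(n)$

Call a plan *timely* if each of its trips satisfies

$$\text{ready time}+\text{length}+\text{total length of the later trips}\le D. \tag{3}$$

A plan can be scheduled to complete by $D$ if and only if it is timely. Indeed, (3) is necessary, and when it holds the trips can run without pauses so that the last one returns at $D$.

Since (3) concerns later trips, we build plans from their end. For this objective we therefore **number the customers from the depot outward**, each keeping its values of $p$ and $\rho$. Then (1) becomes

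$$p_1\le\dots\le p_m,\qquad \rho_1\ge\dots\ge\rho_m, \tag{4}$$

and the trip serving $h,\dots,i$ has length $p_i$ and ready time $\rho_h$.

Let $\delta(i)$ be the least length of a timely plan serving exactly $1,\dots,i$, with $\delta(0)=0$ and $\min\emptyset=\infty$. For $i\ge1$, such a plan consists of a trip serving $h,\dots,i$ followed by a timely plan for $1,\dots,h-1$. A shortest choice of the latter is best both for the objective and for condition (3) on the first trip. Thus

$$\delta(i)=p_i+\min_{1\le h\le i}\{\delta(h-1)\mid \rho_h+p_i+\delta(h-1)\le D\}. \tag{5}$$

**Theorem 5.** *On a path with the depot at an extremity, GTSP-rd (distance) can be solved in $O(n)$.*

*Proof.* By Lemma 2, the optimum is $\delta(n)$, where $\infty$ means that the deadline cannot be met. Equation (5) reads $\delta(i)=p_i+\min_{h\le i}f_h(i)$, where

$$a_h=\delta(h-1),\qquad f_h(i)=\begin{cases}a_h&\text{if }\rho_h+p_i+a_h\le D,\\ \infty&\text{otherwise.}\end{cases}$$

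Condition (A) holds because $p_i$ is non-decreasing. Condition (B) is immediate if $f_h(i)=\infty$. Otherwise its hypothesis says $a_g\le a_h$. As $\rho_g\le\rho_h$, we get $\rho_g+p_i+a_g\le D$, and so $f_g(i)=a_g\le f_h(i)$.

$\mathrm{Step}(i)$ needs only $\delta(0),\dots,\delta(i-1)$, so Lemma 3 yields all values in $O(n)$. If $\delta(n)$ is finite, the minimizers give the trips. ∎

## 5 General case

Let the two sides have $n_l$ and $n_r$ customers, and mark their data with superscripts $l$ and $r$. Our checks of (A) and (B) used only (1) and (4). They remain valid with **arbitrary values** in place of $c(h-1)$ and $\delta(h-1)$, so they apply to every row and every column of a two-dimensional table.

### 5.1 GTSP-rd (time) in $O(n^2)$

Number each side toward the depot. Let $c(i,j)$ be the least completion time of a schedule serving exactly the first $i$ customers on the left and the first $j$ on the right. The last trip lies on one of the two sides. The argument for (2) therefore gives $c(0,0)=0$ and otherwise $c(i,j)=\min\{L(i,j),R(i,j)\}$, where

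$$
\begin{aligned}
L(i,j)&=\min_{1\le h\le i}\bigl(\max\{c(h-1,j),\rho^l_i\}+p^l_h\bigr),\\
R(i,j)&=\min_{1\le h\le j}\bigl(\max\{c(i,h-1),\rho^r_j\}+p^r_h\bigr),
\end{aligned}
$$

and $L(0,j)=R(i,0)=\infty$.

**Theorem 6.** *On a path with the depot at any vertex, GTSP-rd (time) can be solved in $O((n_l+1)(n_r+1))$, and hence in $O(n^2)$.*

*Proof.* By Lemma 2, the optimum is $c(n_l,n_r)$. In a fixed column $j$, the formula for $L$ is the right side of (2) with $c(h-1,j)$ in place of $c(h-1)$, so Lemma 3 applies. The same holds for $R$ in a fixed row $i$.

Give each row and each column its own list, and fill the table in lexicographic order. At cell $(i,j)$, obtain $L(i,j)$ by $\mathrm{Step}(i)$ on the list of column $j$ if $i\ge1$. Obtain $R(i,j)$ by $\mathrm{Step}(j)$ on the list of row $i$ if $j\ge1$. Both calls read only cells that are already filled.

Each of the $n_r+1$ columns costs $O(n_l+1)$, and each of the $n_l+1$ rows costs $O(n_r+1)$. To recover the trips, store the better side and its minimizer in each cell. ∎

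### 5.2 GTSP-rd (distance) in $O(n^2)$

Number each side outward. Let $\delta(i,j)$ be the least length of a timely plan serving exactly the first $i$ customers on the left and the first $j$ on the right. The first trip lies on one of the two sides. The argument for (5) therefore gives $\delta(0,0)=0$ and otherwise $\delta(i,j)=\min\{L'(i,j),R'(i,j)\}$, where

$$
\begin{aligned}
L'(i,j)&=p^l_i+\min_{1\le h\le i}\{\delta(h-1,j)\mid \rho^l_h+p^l_i+\delta(h-1,j)\le D\},\\
R'(i,j)&=p^r_j+\min_{1\le h\le j}\{\delta(i,h-1)\mid \rho^r_h+p^r_j+\delta(i,h-1)\le D\},
\end{aligned}
$$

and $L'(0,j)=R'(i,0)=\infty$.

**Theorem 7.** *On a path with the depot at any vertex, GTSP-rd (distance) can be solved in $O((n_l+1)(n_r+1))$, and hence in $O(n^2)$.*

*Proof.* By Lemma 2, the optimum is $\delta(n_l,n_r)$, where $\infty$ means that the deadline cannot be met. Both $L'$ in a fixed column and $R'$ in a fixed row have the form of the right side of (5), so Lemma 3 applies to them. Fill the table and recover the trips as in Theorem 6, at the same cost. ∎

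## 6 Concluding remarks

Two observations give all four bounds. Each customer can be served on its last visit, and a candidate can be deleted once its cost reaches the key of a later one. With them, both objectives take $O(n)$ for a depot at an extremity and $O(n^2)$ for an arbitrary depot.

Neither observation depends on there being only two sides. On a subdivided star with the depot at its center and a fixed number $k$ of legs, of sizes $n_1,\dots,n_k$, one keeps a list for each axis-parallel line of a $k$-dimensional table. Both objectives then take $O(\prod_s(n_s+1))$. When $k$ is part of the input, the time objective is the batching problem with job families that Yuan et al. [10] proved strongly NP-hard. We leave open whether paths with an internal depot admit a subquadratic algorithm.
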